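\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Wi}{\mathcal{W}^{\circ}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf
A Short Proof that Planar Harmonic Navigation Functions\\ Need No Tuning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Loizou and Rimon. In a planar workspace with $M$ obstacles, their harmonic potential, composed with any smooth navigation transformation, yields a navigation function whenever its parameter satisfies $k>M$. The function is smooth inside the workspace and continuous up to the boundary. The proof consists of two elementary lemmas. The first writes the potential as $\re z^m$ near each saddle. The second compares two descending trajectories at equal heights and shows that at most $m$ trajectories converge to that saddle. Degenerate saddles need no separate treatment, and the transformation need not be conformal. The argument also sharpens the theorem: the initial positions from which gradient descent misses the destination form at most $M$ points and $2M$ curves.
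\end{abstract}

\section{Introduction}

\noindent Navigation Functions \cite{KR90} turn motion planning into gradient descent. The classical construction has a parameter that must be tuned to the geometry of the workspace. Harmonic potentials \cite{CBW90}, \cite{KK92} have no spurious minima, and the Navigation Transformation \cite{L11}, \cite{L17} carries them from a punctured plane to the workspace. Loizou and Rimon \cite[Theorem~1]{LR21} combined these ideas into a planar construction for which any parameter larger than the number of obstacles works; see also \cite{LR22}. The difficult part of their theorem is that the saddles, which can be degenerate, attract only a set of measure zero.

The proof in \cite{LR21} uses a different tool for each property: Hessian computations for minima, analytic continuation for isolation, the mean value property for saddles, and the divergence theorem for basins. The last step concerns the gradient flow in the punctured plane. A non-conformal transformation generally changes the gradient trajectories, so a further argument is needed in the workspace (Remark~\ref{rem:metric}).

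Two other approaches to harmonic saddles are closely related. The harmonic conjugate is constant along gradient trajectories, a classical fact used with conformal maps in \cite{FPL26}. Enciso and Peralta-Salas \cite{EP10}, \cite{EP13} blow up a degenerate saddle of a Green's function into hyperbolic equilibria. Both work with a function that is harmonic for the metric defining the gradient, which is generally not the case here.

Our proof rests instead on the convexity of the level curves of $\re z^m$. A smooth change of coordinates disturbs the convexity inequality only by a quadratic error, and this error is too small to let two trajectories merge. The ingredients are borrowed. The normal form $z^m$ is textbook complex analysis, and counting critical points as roots of a polynomial is also classical (see e.g.\ \cite[Proposition~2]{FPL26}). The comparison of two trajectories is the standard uniqueness argument for Moreau's sweeping process \cite{M77}, in its version for nearly convex sets \cite{CM03}; for descent curves of convex families see \cite{LMV13}. No result of these papers is assumed. The present work contributes:
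\begin{itemize}
\item A complete proof of the planar theorem from two short lemmas, with no Hessians, flux integrals, blow-ups or invariant manifold theorems
\item A direct treatment of the workspace gradient flow for every smooth navigation transformation
\item A bound of $2M$ on the number of nonconstant trajectories that end at saddles, for $M$ obstacles and $k>M$
\end{itemize}

Section \ref{sec:prelims} fixes the terminology and Section \ref{sec:construction} recalls the construction. The whole proof is in Section \ref{sec:analysis}. Section \ref{sec:kinematic} applies the result to a kinematic robot, and Section \ref{sec:conclusions} gives conclusions.

\section{Preliminaries}
\label{sec:prelims}

\noindent This section recalls the setting of \cite{LR21}. As in the analysis of that paper, the workspace is planar.

{\bf Basic terminology:} We identify $\mathbb R^2$ with $\mathbb C$, and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $J_f$ for the Jacobian of a map $f$. A \emph{chart at $c$} is a smooth diffeomorphism $z$ from a neighborhood of $c$ onto an open subset of $\mathbb C$, with $z(c)=0$. It need not be holomorphic.

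A \emph{trajectory} of a smooth real function $f$ is the oriented curve traced by a maximal solution of $\dot x=-\nabla f(x)$. Two trajectories that share a point are equal. The \emph{basin} of a critical point is the union of the trajectories converging to it. A \emph{saddle} is a critical point that is neither a local minimum nor a local maximum.

{\bf Robot workspaces:} The workspace $\mathcal W\subset\mathbb R^2$ is a compact connected manifold with boundary, having one outer boundary and $M\ge0$ disjoint internal obstacles. Its interior $\Wi$ contains the destination $x_d$.

\begin{definition}[\cite{L17}]
A \emph{point world} is a set $\mathcal P=\mathbb C\setminus\{P_1,\ldots,P_M\}$, where the $P_i$ are distinct. A \emph{navigation transformation} is a smooth diffeomorphism $\Phi$ of $\Wi$ onto $\mathcal P$.
\end{definition}

{\bf Navigation function:} The required properties are those of \cite[Definition~4]{LR21}.

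\begin{definition}
\label{def:NF}
A continuous map $\varphi:\mathcal W\to[0,1]$ is a \emph{navigation function} if:
\begin{enumerate}
\item It is smooth in $\Wi$.
\item Its only local minimum is $x_d$, and $\varphi(x_d)=0$.
\item Every other critical point in $\Wi$ is an isolated saddle whose basin has measure zero.
\item It equals $1$ on $\partial\mathcal W$.
\end{enumerate}
\end{definition}

Property 1 is worded in \cite{LR21} as smoothness on $\mathcal W$. What is proved there is smoothness on the domain $\Wi$ of $\Phi$, and differentiability at the boundary can in fact fail (Remark~\ref{rem:boundary}).

\section{Construction of the Harmonic Navigation Function}
\label{sec:construction}

\noindent Fix a navigation transformation $\Phi$ and let $P_d=\Phi(x_d)$. The point world potential of \cite{LR21} is
\[
\phi_k(h)=\ln|h-P_d|^2-\frac1k\sum_{i=1}^M\ln|h-P_i|^2 .
\]
With $\sigma(t)=e^t/(1+e^t)$ and $\sigma(-\infty)=0$, the candidate navigation function is $\varphi_k=\sigma\circ\phi_k\circ\Phi$. Explicitly, for $x\in\Wi$ and $h=\Phi(x)$,
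\begin{equation}
\label{eq:closed}
\varphi_k(x)=\frac{|h-P_d|^2}{|h-P_d|^2+\prod_{i=1}^M|h-P_i|^{2/k}} .
\end{equation}

\section{Navigation Function Analysis}
\label{sec:analysis}

\noindent This section proves two lemmas and then deduces the theorem. The first lemma describes the critical points.

\begin{lemma}
\label{lem:form}
Let $k>M$. Each critical point $c\neq x_d$ of $\varphi_k$ has a chart $z$ and an integer $m=m_c\ge2$ such that, near $c$,
\begin{equation}
\label{eq:form}
\phi_k\circ\Phi-\phi_k(\Phi(c))=\re z^m .
\end{equation}
Moreover $\sum_c(m_c-1)\le M$. In particular, there are at most $M$ such points and all of them are saddles.
\end{lemma}

\begin{proof}
Since $\sigma'>0$ and $J_\Phi$ is invertible, $c\ne x_d$ is critical for $\varphi_k$ exactly when $h_c=\Phi(c)$ is critical for $\phi_k$. Locally in $\mathcal P\setminus\{P_d\}$ we have $\phi_k=\re F$, where
\[
F(h)=2\log(h-P_d)-\frac2k\sum_{i=1}^M\log(h-P_i)
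\]
is holomorphic. Hence $|\nabla\phi_k|=|F'|$. For any choice of branches,
\[
F'(h)=\frac{Q(h)}{(h-P_d)\prod_{i}(h-P_i)},
\]
where $Q$ is a fixed polynomial of degree $M$ with leading coefficient $2(1-M/k)\neq0$. So $h_c$ is a root of $Q$. Call its multiplicity $m-1$. These multiplicities add up to at most $M$.

Near $h_c$ we can write $F(h)-F(h_c)=(h-h_c)^me^{G(h)}$ with $G$ holomorphic. The function $w(h)=(h-h_c)e^{G(h)/m}$ has $w'(h_c)\ne0$, so $z=w\circ\Phi$ is a chart satisfying \eqref{eq:form}. As $\re z^m$ takes both signs arbitrarily near $c$ and $\sigma$ is strictly increasing, $c$ is a saddle of $\varphi_k$.
\end{proof}

Next consider the trajectories that end at such a point. The gradient is the Euclidean one in the variable $x$, while the chart is arbitrary.

\begin{lemma}
\label{lem:count}
Let $u$ be a smooth function on an open subset of the plane. Suppose that $u=\re z^m$ near $c$, where $z$ is a chart at $c$ and $m\ge2$. Then at most $m$ nonconstant trajectories of $u$ converge to $c$.
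\end{lemma}

\begin{proof}
We work in a small closed disc centered at $c$. By the invertibility of $J_z$ and Taylor's formula, there is $C>0$ such that, for all $x,y$ in the disc,
\begin{gather}
|\nabla u(x)|\ge \frac mC\,|z(x)|^{m-1}, \label{eq:grad}\\
\bigl|J_z(x)(x-y)-\bigl(z(x)-z(y)\bigr)\bigr|\le C|x-y|^2. \label{eq:taylor}
\end{gather}

Along a nonconstant trajectory converging to $c$, the value of $u$ decreases strictly to $0$. Its tail therefore stays in one of the $m$ disjoint open sectors that form $\{\re z^m>0\}$. It suffices to show that two tails in the same sector coincide. After multiplying $z$ by an $m$th root of unity, we may take the sector to be $|\arg z|<\pi/(2m)$.

Parametrize both tails by the height $s=u$. This gives curves $x(s)$ and $y(s)$, $0<s<s_0$, which tend to $c$ as $s\to0$ and satisfy
\[
x'=\frac{\nabla u(x)}{|\nabla u(x)|^2},\qquad
y'=\frac{\nabla u(y)}{|\nabla u(y)|^2}.
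\]
Fix $s$, and let $a=z(x)$ and $b=z(y)$ have arguments $\alpha$ and $\beta$. Then $\re a^m=\re b^m=s$. Since $\ln\cos$ is concave on $(-\pi/2,\pi/2)$,
\begin{align*}
\re(a^{m-1}b)&=|a|^{m-1}|b|\cos\bigl((m-1)\alpha+\beta\bigr)\\
&\ge\bigl(|a|^m\cos m\alpha\bigr)^{1-\frac1m}\bigl(|b|^m\cos m\beta\bigr)^{\frac1m}=s .
\end{align*}
Thus $\re\bigl(a^{m-1}(a-b)\bigr)\le0$. The chain rule and \eqref{eq:taylor} now give
\begin{align*}
\langle\nabla u(x),x-y\rangle&=m\re\bigl(a^{m-1}\,J_z(x)(x-y)\bigr)\\
&\le Cm|a|^{m-1}|x-y|^2 .
\end{align*}
Divide by $|\nabla u(x)|^2$, and use \eqref{eq:grad} together with $|a|\ge s^{1/m}$:
\[
\langle x',x-y\rangle\le\frac{C^3}{m}\,s^{\frac1m-1}|x-y|^2 .
\]
The same holds with $x$ and $y$ exchanged. Adding the two inequalities, we find that $D=|x-y|^2$ satisfies
\[
D'\le\frac{4C^3}{m}\,s^{\frac1m-1}D .
\]
So $D(s)\exp(-4C^3s^{1/m})$ is nonincreasing in $s$. It is also nonnegative and tends to $0$ as $s\to0$. Hence $D\equiv0$, and the two trajectories are equal.
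\end{proof}

\begin{theorem}
\label{thm:main}
Let $\Phi$ be a smooth navigation transformation of a planar workspace with $M$ obstacles, and let $k>M$ be real. Then $\varphi_k$ extends continuously to $\mathcal W$ and is a navigation function in the sense of Definition~\ref{def:NF}. It has at most $M$ saddles, and in total at most $2M$ nonconstant trajectories converge to them.
\end{theorem}

\begin{proof}
We verify the four properties in turn.

\subsubsection*{Property 1}
The numerator and denominator in \eqref{eq:closed} are smooth on $\mathcal P$, and the denominator is positive.

\subsubsection*{Property 2}
By \eqref{eq:closed}, $0\le\varphi_k<1$ in $\Wi$, and $\varphi_k$ vanishes only at $x_d$. By Lemma~\ref{lem:form} there is no other local minimum in $\Wi$. There is none on the boundary, where the value is $1$ by Property 4 below.

\subsubsection*{Property 3}
By Lemma~\ref{lem:form} the critical points $c\ne x_d$ are at most $M$ saddles, so they are isolated. Let $u$ be the left side of \eqref{eq:form}. On $\Wi\setminus\{x_d\}$ the field $\nabla\varphi_k$ is a smooth positive multiple of $\nabla u$, so $\varphi_k$ and $u$ have the same trajectories there. By Lemma~\ref{lem:count} the basin of $c$ consists of $c$ and at most $m_c$ smooth curves, and therefore has measure zero. The total number of curves is at most $\sum_c m_c\le2\sum_c(m_c-1)\le2M$.

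\subsubsection*{Property 4}
The right side of \eqref{eq:closed} tends to $1$ as $h\to P_i$. Since $2M/k<2$, it also tends to $1$ as $|h|\to\infty$. For each $t<1$, the subset of $\mathcal P$ where it is at most $t$ is therefore compact. Applying $\Phi^{-1}$ shows that $\{\varphi_k\le t\}$ is a compact subset of $\Wi$. Hence $\varphi_k(x)\to1$ as $x\to\partial\mathcal W$.
\end{proof}

The following remarks explain the formulation and are not used in the proof.

\begin{remark}
\label{rem:metric}
Lemma~\ref{lem:count} also covers the point world flow $\dot h=-\nabla\phi_k$ studied in \cite[Lemma~4]{LR21}: use the chart $w$ in place of $w\circ\Phi$. The workspace flow is different, since $\Phi$ carries it to
\[
\dot h=-\sigma'(\phi_k)\,J_\Phi J_\Phi^T\,\nabla\phi_k .
\]
For general functions this difference matters. The cubics $p^3+pq^2$ and $p^3+3pq^2$ differ by a linear change of the real coordinates $(p,q)$, and each has an isolated saddle at the origin. The gradient flow of the first conserves $q^3/(p^2+q^2)$, so its basin lies in the line $q=0$. For the second, $v=p\pm q$ obeys $\dot v=-3v^2$, so its basin is the whole wedge $|q|\le p$ (compare \cite[Example~3.10]{S19}). Thus composition with a diffeomorphism need not preserve the property of having a basin of measure zero.
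\end{remark}

\begin{remark}
\label{rem:boundary}
Smoothness up to $\partial\mathcal W$ does not follow from the hypotheses of \cite{LR21}. Take the closed unit disc with $M=0$, $x_d=0$ and $\Phi(x)=x(1-|x|^2)^{-1/4}$. Then
\[
\varphi_k(x)=\frac{|x|^2}{|x|^2+\sqrt{1-|x|^2}},
\]
whose gradient is unbounded near the unit circle.
\end{remark}

\section{Application to Kinematic Navigation}
\label{sec:kinematic}

\noindent For a kinematic point robot in a known workspace, the theorem has the following consequence.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, every solution of $\dot x=-\nabla\varphi_k(x)$ starting in $\Wi$ exists for all $t\ge0$ and keeps a positive distance from $\partial\mathcal W$. It converges to $x_d$ unless it starts in a fixed set consisting of at most $M$ points and $2M$ smooth curves.
\end{corollary}

\begin{proof}
Along the solution $\frac{d}{dt}\varphi_k=-|\nabla\varphi_k|^2$, so it stays in the compact set $\{\varphi_k\le\varphi_k(x(0))\}\subset\Wi$. By LaSalle's invariance principle it approaches the set of critical points. That set is finite, so the solution converges to one of them. Theorem~\ref{thm:main} counts the trajectories whose limit is not $x_d$.
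\end{proof}

When all obstacles are known, the kinematic control law of \cite{LR21} is a positive multiple of $-\nabla\varphi_k$ away from the critical points, so it moves the robot along the same curves.

\section{Conclusions}
\label{sec:conclusions}

\noindent This paper reduces the planar theorem of Loizou and Rimon to one normal form and one differential inequality. The normal form shows that the unwanted critical points are finitely many saddles. The inequality shows that each sector above a saddle carries at most one incoming trajectory, whichever smooth navigation transformation is used. The remaining properties are read off from the closed form \eqref{eq:closed}.

\end{document}
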